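# ON-LINE LEARNING OF LINEAR FUNCTIONS WITH ARBITRARY PRIOR KNOWLEDGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the on-line learning of a linear function of $n$ bounded variables whose coefficient vector is known to lie in an arbitrary set $K$. We show that nearly all the value of this knowledge can be obtained by choosing initial weights. For weighted averages and the entropic loss, the optimal noise-free loss equals the Shannon capacity of $K$, to within a factor $1+\epsilon$ and an additive $O(\log\log n)$. For the quadratic loss, capacity must be replaced by a different radius. This gives an algorithm that is optimal to within a factor $O(\log\log n)$ for every $K$ and every amount of noise. No radius defined by a convex, permutation-invariant divergence can give a smaller factor. For permutation-invariant convex sets of weights, the factor is constant.

**Key words.** On-line learning; linear functions; worst-case loss bounds; prior knowledge; channel capacity.

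**Subject classifications.** 68T05, 68Q32.

## 1. Introduction

Suppose an analyst follows a fund whose holdings are secret. Each day she sees the returns of $n$ assets, predicts the return of the fund, and is then told the true figure. She has also read the prospectus, which may cap some sectors, tie some holdings together, and restrict the manager to a long list of model portfolios. How much is the prospectus worth to her? Must she reason about its rules every day, or can she use it once, to set her initial weights, and then discard it?

Formally, in trial $t$ the learner receives an instance $x_t$ from a cube in $\mathbf R^n$, predicts $\lambda_t$, and receives a response $\rho_t$. In the absence of noise, $\rho_t=\mu\cdot x_t$ for a hidden vector $\mu$. Littlestone, Long & Warmuth (1995) gave a multiplicative update, the E-rule, for the case in which $\mu$ is a probability vector. Started from weights $v$, its total loss is of order at most the relative entropy $I(\mu\|v)$. They proved it optimal when all that is known about $\mu$ is a lower bound on its entropy, and they suggested expressing other beliefs through $v$. We ask whether this suggestion loses anything when what is known is that $\mu$ belongs to an *arbitrary* set $K$.

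The best bound obtainable by choosing $v$ is
$$\mathrm{Cap}(K)=\min_v\max_{\mu\in K}I(\mu\|v),$$
the capacity of the channel whose rows are the members of $K$. Suppose first that each prediction is charged the relative entropy between $(\rho_t,1-\rho_t)$ and $(\lambda_t,1-\lambda_t)$. We prove that, for every $K$ and $\epsilon>0$, the optimal total loss satisfies
$$(1-\epsilon)\,\mathrm{Cap}(K)-O_\epsilon(\ln\ln n)\le \mathrm{opt}_{\rm ent}(K)\le \mathrm{Cap}(K).\tag{1.1}$$
Capacity ranges from $0$ to $\ln n$. Whenever it is large compared with $\ln\ln n$, no algorithm improves even the leading constant of a well-started E-rule.

For the quadratic loss, capacity can be much too large. We replace it by
$$r(K)=\inf_{w,v}\ \max_{\mu\in K}\|\mu-w\|_v,\qquad \|z\|_v=\max\Big\{z\cdot y:\sum_i v_ie^{y_i^2}\le3\Big\},$$
where $w\in\mathbf R^n$ and $v$ is a positive probability vector. Here $K$ may be any compact subset of $\mathbf R^n$. If some member of $K$ has total quadratic loss at most $N$, the optimal loss satisfies
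$$\Omega\Big(\frac{r(K)^2}{\ln\ln n}\Big)+N\le \mathrm{opt}(K,N)\le\big(\sqrt6\,r(K)+\sqrt N\big)^2.\tag{1.2}$$
The algorithm behind the upper bound knows nothing about $K$ except $w$, $v$ and the radius.

The factor $\ln\ln n$ cannot be removed by a better choice of divergence. We construct two convex sets that have the same radius under every convex permutation-invariant divergence, but whose optimal losses differ by this factor. On the other hand, if $K$ is a convex set of probability vectors closed under permutations, the upper bound in (1.2) is tight to within a constant. A single algorithm attains it for all such sets at once.

Littlestone *et al.* observed with surprise that learning weighted averages is hardly more difficult than learning a single component. Since $r(K)=r(\mathrm{conv}\,K)$, (1.2) shows that a version of this holds for every set:
$$\mathrm{opt}(\mathrm{conv}\,K,N)\le O(\ln\ln n)\,\mathrm{opt}(K,0)+2N.$$

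What was known for general $K$? Enclosing $K$ in an $\ell_1$ ball determines $\mathrm{opt}(K,0)$ to within a factor $O(\ln n)$, and we know of no earlier explicit formula that does better for all sets. For linear losses, Srebro *et al.* (2011) used martingale type to show that a near-optimal regularizer always exists. Orabona & Pál (2018) asked for a construction of the strongly convex function of least range on a given set. Gatmiry *et al.* (2024) compute a regularizer that is optimal up to a constant, in time exponential in the dimension. The bounds of Koolen *et al.* (2010) and Audibert *et al.* (2014) are optimal for particular combinatorial sets, or for the worst such set. Under a different normalization of the losses, Fan *et al.* (2025) show that Hedge is within $O(\sqrt{\ln n})$ of the optimal regret on every combinatorial set. For losses with bounded components, we obtain an explicit regularizer whose regret is within $O(\sqrt{\ln\ln n})$ of optimal on every set.

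Our upper bounds use known methods. The one in (1.1) is due to Littlestone *et al.* The one in (1.2) is a standard regularization argument, giving a bound of the form found in Kivinen & Warmuth (1997). Its regularizer is of the root-logarithmic kind studied by Negrea *et al.* (2021). Its link function appears in Harvey *et al.* (2020) and Zhang *et al.* (2022), and its normalization resembles that of Chaudhuri *et al.* (2009). Our main contribution is the lower bounds, which apply to each set separately, together with the proof that (1.2) is sharp.

The intuition for the lower bounds is as follows. If no initial vector is close to all of $K$, then suitably drawn members of $K$ each put some mass where the others put almost none. The adversary can use these private coordinates to give each member whatever response it likes. This step is a finite form of an idea of Kadec & Pełczyński (1962) and Rosenthal (1973), and it is related to the random coding argument of Merhav & Feder (1995). One use of it is not enough, because private mass shrinks as the pool of candidates grows. Our adversary therefore starts with a large pool and asks questions with small stakes. These are arranged so that the survivors still look like an independent sample. It then raises the stakes and repeats, collecting a loss at every scale.

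## 2. Preliminaries

Throughout, $n\ge16$ and $K\subseteq\mathbf R^n$ is nonempty and compact. Let $\Delta_n$ be the set of probability vectors, $u$ the uniform one, and $I(\mu\|v)=\sum_i\mu_i\ln(\mu_i/v_i)$. Implied constants are absolute unless a subscript says otherwise. Algorithms are deterministic.

Let $\mathrm{opt}(K,N)$ be the infimum, over algorithms, of the supremum of $\sum_t(\lambda_t-\rho_t)^2$. The supremum is over finite sequences of examples in $[-1,1]^n\times\mathbf R$ for which some $\mu\in K$ has $\sum_t(\mu\cdot x_t-\rho_t)^2\le N$. Translating $K$ does not change this quantity. For $K\subseteq\Delta_n$, using instances in $[0,1]^n$ instead merely divides all losses by 4. A last trial with instance $0$ and response $\pm\sqrt N$ shows that
$$\mathrm{opt}(K,N)\ge\mathrm{opt}(K,0)+N.\tag{2.1}$$

For $K\subseteq\Delta_n$, define $\mathrm{opt}_{\rm ent}(K)$ in the same way, with instances in $[0,1]^n$, responses $\rho_t=\mu\cdot x_t$, predictions in $[0,1]$, and loss
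$$d(\rho,\lambda)=I\big((\rho,1-\rho)\,\|\,(\lambda,1-\lambda)\big).$$

We use Khintchine's inequality in the form that a sum of $k$ independent uniform signs has expected absolute value at least $\sqrt{k/2}$. We also need four lemmas.

LEMMA 2.1. *For $\rho,\lambda\in[0,1]$, we have $d(\rho,\lambda)\ge\rho\ln\frac{\rho}{e\lambda}$ and $d(\rho,\lambda)\ge\lambda/2-\rho$.*

PROOF. The inequality $a\ln(a/b)\ge a-b$ gives $d(\rho,\lambda)\ge\rho\ln(\rho/\lambda)+\lambda-\rho$, which implies the first claim. It also gives $\rho\ln(2\rho/\lambda)\ge\rho-\lambda/2$, which then implies the second. □

LEMMA 2.2. (GALLAGER 1968, KEMPERMAN 1974) *If $K\subseteq\Delta_n$, there is a distribution $\pi$ on $K$ such that $\mathbf E_\pi I(\mu\|v)\ge \mathrm{Cap}(K)$ for all $v\in\Delta_n$, and whose mean $v^*$ satisfies $I(\mu\|v^*)\le\mathrm{Cap}(K)$ for all $\mu\in K$.*

For a positive probability vector $v$, define
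$$F(y)=\int_0^ye^{s^2}ds,\qquad \psi(t)=\int_0^tF^{-1}(s)\,ds,\qquad \Psi_v(z)=\sum_iv_i\,\psi(z_i/v_i).$$
The function $\psi$ is even and convex, so $\Psi_v(z)$ is jointly convex in $(v,z)$. Substituting $t=F(y)$ shows that
$$e^{\psi'(t)^2}=1+2\psi(t)=1/\psi''(t).\tag{2.2}$$
Since $F(1+y)\ge e^{y^2}$ for $y\ge0$, we also have, with $\ln^+=\max(\ln,0)$,
$$\psi(t)\le|t|\,\psi'(|t|)\le|t|\big(1+\sqrt{\ln^+|t|}\big).\tag{2.3}$$

LEMMA 2.3. *We have $\|z\|_1\le\|z\|_v$. If $\|z\|_v\le1$, then $\Psi_v(z)\le1$. If $\Psi_v(z)\le1$, then $\|z\|_v\le2$.*

PROOF. For the first claim, take $y$ to be the sign vector of $z$.

For the second, suppose $\Psi_v(z)>1$, and choose $0<s<1$ with $\Psi_v(sz)=1$. Let $y=\nabla\Psi_v(sz)$. By (2.2), $\sum_iv_ie^{y_i^2}=3$. By convexity, $sz\cdot y\ge\Psi_v(sz)=1$. Hence $\|z\|_v>1$.

For the third, Young's inequality and $|F(y)|\le|y|e^{y^2}$ give $ty\le\psi(t)+(e^{y^2}-1)/2$. Apply this with $t=z_i/v_i$ and $y=y_i$, and average with weights $v_i$. □

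The last lemma is the usual analysis of following the regularized leader.

LEMMA 2.4. *Let $\Phi$ be continuous on a compact convex set $Z$, with $\max\Phi-\min\Phi\le D$. Suppose $\Phi(z)-(z\cdot x)^2/2$ is convex on $Z$ for every possible instance $x$. Given $\eta>0$ and reals $e_t$, let $z_t\in Z$ maximize $z\cdot\theta_t-\Phi(z)$, where $\theta_t=\eta\sum_{s<t}e_sx_s$. Then, for all $z\in Z$,*
$$\sum_te_t\,(z-z_t)\cdot x_t\le\frac D\eta+\frac\eta2\sum_te_t^2.\tag{2.4}$$
*If, in addition, $\eta<1$, $e_t=\rho_t-z_t\cdot x_t$ and $\sum_t(\rho_t-z\cdot x_t)^2\le N$, then*
$$\sum_te_t^2\le\frac{2D}\eta+\frac N{1-\eta}.$$

PROOF. Let $G(\theta)=\max_{z\in Z}(z\cdot\theta-\Phi(z))$. The convexity hypothesis and the optimality of $z_t$ give
$$z\cdot\theta_t-\Phi(z)\le G(\theta_t)-((z-z_t)\cdot x_t)^2/2.$$
Add $\eta e_t\,z\cdot x_t$ to both sides and maximize over $z$ to get
$$G(\theta_{t+1})\le G(\theta_t)+\eta e_t\,z_t\cdot x_t+\eta^2e_t^2/2.$$
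Summing over $t$ proves (2.4).

For the second part, put $L=\sum_te_t^2$. The left side of (2.4) is at least $L-\sqrt{LN}$. Now use $2\sqrt{LN}\le(1-\eta)L+N/(1-\eta)$. □

## 3. The learning algorithms

For the entropic loss we use the E-rule with its parameter $\delta$ set to zero. It predicts $\lambda_t=v_t\cdot x_t$ and, unless $\lambda_t=\rho_t$, sets
$$v_{t+1,i}=v_{t,i}\Big(\frac{\rho_t}{\lambda_t}x_{t,i}+\frac{1-\rho_t}{1-\lambda_t}(1-x_{t,i})\Big).$$

THEOREM 3.1. (AFTER LITTLESTONE *et al.* 1995) *For $K\subseteq\Delta_n$, $\mathrm{opt}_{\rm ent}(K)\le\mathrm{Cap}(K)$.*

PROOF. Start from $v_1=v^*$. Concavity of the logarithm and $\mu\cdot x_t=\rho_t$ give $I(\mu\|v_t)-I(\mu\|v_{t+1})\ge d(\rho_t,\lambda_t)$. In particular, $I(\mu\|v_t)$ stays finite, so $\lambda_t\in\{0,1\}$ forces $\rho_t=\lambda_t$ and the update is well defined. Sum over $t$. □

For the quadratic loss, our algorithm has as parameters a center $w$, positive weights $v\in\Delta_n$, a radius $r>0$ and a rate $\eta\in(0,1)$. It keeps a vector $y$, initially zero. In trial $t$ it does the following.

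1. Find the least $\tau\ge1$ with $\sum_iv_ie^{(y_i/\tau)^2}\le3$.
2. Predict $\lambda_t=(w+z_t)\cdot x_t$, where $z_{t,i}=rv_iF(y_i/\tau)$.
3. Add $\frac{\eta}{3r}(\rho_t-\lambda_t)x_t$ to $y$.

THEOREM 3.2. *Suppose $\Psi_v((\mu-w)/r)\le1$, as is the case if $\|\mu-w\|_v\le r$. If $\mu$ has total quadratic loss at most $N$, the algorithm has total loss at most $6r^2/\eta+N/(1-\eta)$. Consequently,*
$$\mathrm{opt}(K,N)\le\big(\sqrt6\,r(K)+\sqrt N\big)^2.$$

PROOF. By translation, assume $w=0$. Let $Z=\{z:\Psi_v(z/r)\le1\}$ and $\Phi(z)=3r^2\Psi_v(z/r)$. The Hessian of $\Phi$ is diagonal. By (2.2), its entries satisfy
$$\sum_i\frac1{\Phi_{ii}(z)}=\frac{1+2\Psi_v(z/r)}3\le1\qquad(z\in Z).$$
By the Cauchy–Schwarz inequality, $\sum_i\Phi_{ii}h_i^2\ge\|h\|_1^2\ge(h\cdot x)^2$ for all $h$ and all $x\in[-1,1]^n$. So Lemma 2.4 applies with $D=3r^2$.

The vector $z_t$ of the algorithm satisfies $\tau\nabla\Phi(z_t)=\theta_t$. By (2.2) it lies in $Z$, and on the boundary of $Z$ if $\tau>1$. It is therefore the maximizer in that lemma, which proves the first claim. For the second, optimize over $\eta$, $w$ and $v$. □

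**3.1. Choosing the parameters.** Write $s=rv$. The smallest radius that meets the hypothesis of Theorem 3.2 on all of $K$ is found by minimizing $\sum_is_i$ subject to
$$\sum_is_i\,\psi\Big(\frac{\mu_i-w_i}{s_i}\Big)\le\sum_is_i\qquad(\mu\in K).$$
This is a convex program in the $2n$ variables $(w,s)$. If $K$ is a polytope, it needs one constraint per vertex. By Lemma 2.3, its value lies between $r(K)/2$ and $r(K)$.

**3.2. Doing without the radius.** Given only $w$ and $v$, one can guarantee a loss of at most $120B$ for all $\mu$ simultaneously, where $B=\|\mu-w\|_v^2+N$ and $N$ is the loss of $\mu$.

Predict with $w$ until the first error, which costs at most $2B$. Then work in phases. If the loss so far is $S$, restart with $\eta=1/2$ and $r^2=S/24$, and end the phase once its own loss exceeds $S$.

By Theorem 3.2, a phase with $S\ge24B$ never ends. By Lemma 2.3, one trial costs at most $(2r+\sqrt{2B})^2\le S/3+4B$. So the total loss at the end of any completed phase is at most $7S/3+4B\le60B$. The last phase at most doubles this.

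**3.3. Comparison with relative entropy.** The weighted Pinsker inequality of Bolley & Villani (2005) states that
$$\Big(\sum_i|y_i|\,|\mu_i-v_i|\Big)^2\le2\Big(1+\ln\sum_iv_ie^{y_i^2}\Big)I(\mu\|v).$$
Thus $\|\mu-v\|_v^2\le5I(\mu\|v)$. Up to a constant, the bound of Section 3.2 with $w=v$ is never worse than that of the E-rule.

It can be much better. Let $\mu$ put weight $1/\sqrt{\ln n}$ on one variable and spread the rest evenly over half of the variables. Then $I(\mu\|u)=\Theta(\sqrt{\ln n})$, and this is the capacity of the set of permutations of $\mu$. But $\|\mu-u\|_u=O(1)$.

## 4. Lower bounds

Both lower bounds rest on the following lemma, which supplies nested pools of candidates whose responses can be prescribed exactly. We write $|\mu|(A)=\sum_{i\in A}|\mu_i|$.

LEMMA 4.1. *Let $\mu$ be a random member of $K$ with $\|\mu\|_1\le1$. For each $j$ in a finite nonempty set of integers, let $A_j(\mu)\subseteq\{1,\dots,n\}$ satisfy*
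$$|\mu|(A_j(\mu))\ge b_j>0\ \text{ always},\qquad \Pr[i\in A_j(\mu)]\le p_j\ \text{ for all } i.$$
*Let $0<\delta_j\le1/4$, let the positive integers $m_j$ each divide the next, and suppose*
$$\sum_j\frac{m_jp_j}{\delta_jb_j}\le\frac14.\tag{4.1}$$
*Let $m=\max_jm_j$, and for each $j$ cut $\{1,\dots,m\}$ into consecutive "$j$-groups" of size $m_j$.*

*Then there are $\mu^1,\dots,\mu^m\in K$ and a set of at least $3m/4$ "good" indices with the following property. Let numbers $\rho_k$ be assigned to the good indices $k$ of any one $j$-group.*

*(a) If $|\rho_k|\le b_j/2$ for all these $k$, then some $x\in[-1,1]^n$ has $\mu^k\cdot x=\rho_k$ for all of them.*

*(b) If $K\subseteq\Delta_n$ and $\delta_jb_j\le\rho_k\le(1-\delta_j)b_j$ for all these $k$, then some $x\in[0,1]^n$ does.*

PROOF. Draw $\mu^1,\dots,\mu^m$ independently. Let $U_{j,k}$ be the union of the sets $A_j(\mu^l)$ over the other indices $l$ in the $j$-group of $k$. By independence, $\mathbf E\,|\mu^k|(U_{j,k})\le m_jp_j$. Call $k$ good if $|\mu^k|(U_{j,k})\le\delta_jb_j$ for all $j$. By Markov's inequality and (4.1), each index is good with probability at least $3/4$. Fix an outcome with at least $3m/4$ good indices.

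Fix a $j$-group, and let $k,l$ range over its good indices. Let $y^k$ equal the sign of $\mu^k$ on $A_j(\mu^k)\setminus U_{j,k}$ and vanish elsewhere. The vectors $y^k$ have disjoint supports, and $G_{kl}=\mu^k\cdot y^l$ satisfies
$$G_{kk}\ge(1-\delta_j)b_j,\qquad\sum_{l\ne k}|G_{kl}|\le\delta_jb_j.$$
Consider the map sending $(c_k)$ to the vector with components
$$\Big(\rho_k-\sum_{l\ne k}G_{kl}c_l\Big)\Big/G_{kk}.$$
In case (a) it maps the cube with sides $[-1,1]$ into itself. In case (b) all $G_{kl}\ge0$, and it maps the cube with sides $[0,1]$ into itself. By Brouwer's theorem it has a fixed point $c$ in that cube. Take $x=\sum_kc_ky^k$. □

THEOREM 4.2. *For every $K$ and $N$,*
$$\mathrm{opt}(K,N)\ge\Omega\big(r(K)^2/\ln\ln n\big)+N.$$

PROOF. By (2.1) we may take $N=0$, and we may assume $K$ has more than one point. Scale $K$ to have $\ell_1$ diameter 1. Translate it so that a pair of points at distance 1 becomes $\pm\mu_0$. Then $\|\mu\|_1\le1$ on $K$.

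By a *tree* we mean a complete binary tree of depth $h\le\log_2n$, with an instance at each internal node, together with numbers $\gamma_1,\dots,\gamma_h>0$, such that at least $3/4$ of the paths are realized. A path $\sigma\in\{-1,1\}^h$ is *realized* if some $\mu\in K$ has $\mu\cdot x_t=\sigma_t\gamma_t$ for all the instances $x_1,\dots,x_h$ along it. The *weight* of the tree is $L=\sum_t\gamma_t^2$. Let $W$ be the supremum of the weights of trees. The pair $\pm\mu_0$ shows that $W\ge1/4$.

A tree of weight $L$ forces a loss of $L/4$. Indeed, at each node one of the responses $\pm\gamma_t$ costs the learner at least $\gamma_t^2$; charge $\gamma_t^2$ for one such response. The charge on a uniformly random path has mean $L/2$ and never exceeds $L$. Unrealized paths contribute at most $L/4$ to this mean, so some realized path is charged at least $L/4$.

It remains to prove that $r=r(K)$ is $O(\sqrt{W\ln\ln n})$. We may assume $r\ge3$.

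We first choose a distribution on $K$. Let $s=r/3$. For each positive $v$, some $\mu\in K$ has $\|\mu\|_v\ge r>2s$, and so $\Psi_v(\mu/s)>1$ by Lemma 2.3. On the compact convex set $V=\{v\in\Delta_n:\min_iv_i\ge1/(2n)\}$, the function $\Psi_v(\mu/s)$ is continuous and is convex in $v$. The minimax theorem gives a distribution on $K$ with $\mathbf E\,\Psi_v(\mu/s)\ge1$ for all $v\in V$.

Fix $v\in V$ with $v_i\ge\mathbf E|\mu_i|/2$ for all $i$, and put
$$A_j(\mu)=\{i:|\mu_i|>2^{4^j}v_i\},\qquad a_j(\mu)=|\mu|(A_j(\mu)).$$
By Markov's inequality, $\Pr[i\in A_j(\mu)]\le2^{1-4^j}$. The set $A_j(\mu)$ is empty unless $2^{4^j}<2n$, so only levels $j\le J=O(\ln\ln n)$ occur. Also, $\sqrt{\ln^+(|\mu_i|/v_i)}\le2^j$ for $i\notin A_j(\mu)$. Since $s\ge1$, inequality (2.3) gives
$$\frac r3\le\mathbf E\sum_i|\mu_i|\Big(1+\sqrt{\ln^+(|\mu_i|/v_i)}\Big)\le17+2\sum_{j\ge4}2^j\,\mathbf Ea_j.\tag{4.2}$$

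We claim that, for every $k\ge4$,
$$\sum_{k\le j<2k}2^j\,\mathbf Ea_j\le2+\sqrt{32kW/3}.\tag{4.3}$$
Summing (4.3) over $k=4,8,16,\dots$ up to $J$, and using (4.2) and $W\ge1/4$, will finish the proof.

To prove the claim, round each $a_j(\mu)$ with $k\le j<2k$ down to a multiple of $8^{-k}$. Call the resulting list the profile of $\mu$. Rounding lowers $\sum_j2^ja_j$ by at most 1, and this sum never exceeds $4^k$. There are at most $(8^k+1)^k\le2^{4k^2}$ profiles. Those of probability less than $2^{-6k^2}$ therefore contribute at most 1 to the mean of the sum. Hence some profile $(b_j)$ has probability at least $2^{-6k^2}$ and satisfies
$$\sum_j2^jb_j\ge\sum_j2^j\,\mathbf Ea_j-2.$$

If all the $b_j$ are zero, we are done. Otherwise, condition on this profile. Apply Lemma 4.1 to the levels with $b_j>0$, taking
$$p_j=2^{6k^2+1-4^j},\qquad m_j=2^{4^j/2},\qquad\delta_j=1/4.$$
As $b_j\ge8^{-k}$, the sum in (4.1) is at most $k\,2^{6k^2+3k+3-4^k/2}$. This is less than $1/4$ for $k\ge4$.

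Identify the indices $1,\dots,m$, in order, with the leaves of a complete binary tree. Its depth is at most $\frac12\log_2(2n)$. For each internal node, let $j$ be the least level in use for which the leaves below the node lie in a single $j$-group. By Lemma 4.1(a), there is an instance giving response $-b_j/2$ for the good leaves below the left child and $b_j/2$ for those below the right child. Label the node with it.

Every good leaf is then realized. Level $j$ is used at no fewer than $4^j/2-4^{j-1}/2=\frac38\,4^j$ depths. Therefore
$$W\ge\frac3{32}\sum_j4^jb_j^2\ge\frac3{32k}\Big(\sum_j2^jb_j\Big)^2,$$
which proves (4.3). □

The same trees apply to linear losses. In that setting the learner chooses $z_t\in\mathrm{conv}\,K$ before seeing $x_t\in[-1,1]^n$. Its regret after $T$ trials is $\max_{\mu\in K}\sum_t(\mu-z_t)\cdot x_t$.

COROLLARY 4.3. *For $T\ge2\log_2n$, the minimax regret lies between $\Omega\big(r(K)\sqrt{T/\ln\ln n}\big)$ and $r(K)\sqrt{6T}$. The infimum of $\max\Phi-\min\Phi$, over continuous functions $\Phi$ on $\mathrm{conv}\,K$ that are 1-strongly convex for the $\ell_1$ norm, lies between $\Omega(r(K)^2/\ln\ln n)$ and $3r(K)^2$.*

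PROOF. For both upper bounds, restrict the function $\Phi$ from the proof of Theorem 3.2 to $\mathrm{conv}\,K$. For the regret, use (2.4) with $e_t=1$. The second lower bound follows from Theorem 4.2, since Lemma 2.4 gives $\mathrm{opt}(K,0)\le2(\max\Phi-\min\Phi)$.

For the first lower bound, normalize $K$ as above and take a tree of weight $L\ge W/2$. At depth $t$, present the instance of the current node $T_t=\lceil T\gamma_t^2/(2L)\rceil$ times, multiplied by independent uniform signs. Branch according to the sign of their sum $S_t$, breaking ties at random. This uses at most $T$ trials; fill the rest with zeros.

The learner's expected gain is zero. The path is uniform and independent of the values $|S_t|$. The best member of $K$ gains at least $\sum_t\gamma_t|S_t|$ on a realized path, and always gains at least zero because $\pm\mu_0\in K$. The expected regret is thus at least $\frac34\sum_t\gamma_t\sqrt{T_t/2}\ge\frac38\sqrt{TL}$. □

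To obtain the exact constant for the entropic loss, we space the levels more closely and split the pools very unevenly.

THEOREM 4.4. *For every $K\subseteq\Delta_n$ and $\epsilon>0$,*
$$\mathrm{opt}_{\rm ent}(K)\ge(1-\epsilon)\,\mathrm{Cap}(K)-O_\epsilon(\ln\ln n).$$

PROOF. We assume $\epsilon<1/8$ and prove the bound with $7\epsilon$ in place of $\epsilon$. Put
$$C=\mathrm{Cap}(K),\qquad J=\lceil(2/\epsilon)\ln\ln n\rceil,\qquad s_j=(1+\epsilon)^jM\ln\ln n,$$
where $M$ is a sufficiently large constant depending only on $\epsilon$. We may assume $C\ge s_0$, and we take $M$ large enough that $s_0\ge J$.

Take $\pi$ and $v^*$ from Lemma 2.2, and let $v=(v^*+u)/2$. The variable $C+\ln2-I(\mu\|v)$ is nonnegative and has mean at most $\ln2$ under $\pi$. So $I(\mu\|v)\ge C-1$ with probability at least $1/2$.

Let $A_j(\mu)=\{i:\mu_i>e^{s_j}v_i\}$ and $a_j=|\mu|(A_j(\mu))$. Since $s_J\ge\ln(2n)$, only the levels $0\le j<J$ occur. As $s_{j+1}-s_j=\epsilon s_j$,
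$$I(\mu\|v)-s_0\le\sum_j\epsilon s_ja_j\le(1+\epsilon)\sum_i\mu_i\ln^+\frac{\mu_i}{v_i}\le2\big(I(\mu\|v)+1\big)\le4C.$$

Round each $\epsilon s_ja_j$ down to a multiple of $\epsilon C/J$, and write the result as $\epsilon s_jb_j$. The $J$ integer multipliers sum to at most $4J/\epsilon$, so there are at most $2^{5J/\epsilon}$ profiles $(b_j)$. Hence some profile has probability at least $2^{-1-5J/\epsilon}$ and satisfies
$$\sum_j\epsilon s_jb_j\ge(1-\epsilon)C-s_0-1.\tag{4.4}$$

Condition on this profile, and keep only the levels with $b_j>0$. (If there are none, (4.4) makes the theorem trivial.) These levels have $b_j\ge C/(Js_j)\ge1/s_j$. Apply Lemma 4.1 with
$$q_j=\lfloor e^{(1-3\epsilon)\epsilon s_j}\rfloor,\qquad m_j=\prod_{l\le j}q_l,\qquad\delta_j=\frac1{q_j},\qquad p_j=2^{2+5J/\epsilon}e^{-s_j},$$
where the product is over the levels kept. The value of $p_j$ comes from Markov's inequality and the conditioning. We have
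$$m_jq_j\le e^{(1-3\epsilon)(1+2\epsilon)s_j}\le e^{(1-\epsilon)s_j}.$$
So the $j$th term of (4.1) is at most $2^{2+5J/\epsilon}s_je^{-\epsilon s_j}$. For large $M$ this is at most $1/(4J)$, as required. For large $M$ we also have
$$q_j\ge\frac1\epsilon,\qquad \ln q_j\ge(1-4\epsilon)\epsilon s_j,\qquad \frac1{q_j}+\frac{8(1+\ln q_j)}{q_j^{\,\epsilon}}\le\frac1{4J}.\tag{4.5}$$

The adversary draws a uniform index $k$ and runs one stage for each level, from the highest down. At the start of stage $j$, the responses so far have revealed exactly the $j$-group of $k$. This group consists of $q=q_j$ groups of the next level down, or of $q$ single indices at the last stage. Write $b=b_j$.

The adversary tests these subgroups in order. By Lemma 4.1(b), there is an instance with response $\rho=(1-1/q)b$ for the good indices of the tested subgroup, and $b/q$ for the other good indices of the group. The adversary presents it. If the subgroup does not contain $k$, the adversary responds $b/q$ and continues. Otherwise it responds $\rho$ and ends the stage. If $k$ is good, all responses agree with $\mu^k$.

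Fix the history before this stage. Let $\lambda_h$ be the learner's prediction on the $h$th test, given that the earlier tests failed. Call $h$ *cheap* if the stage costs less than $(1-2\epsilon)b\ln q$ when it ends at test $h$. Since $\rho\ge(1-\epsilon)b$, that cost is less than $(1-\epsilon)\rho\ln q$. For a cheap $h$, the two parts of Lemma 2.1 give
$$\lambda_h>\frac{\rho}{e}\,q^{\epsilon-1}\ge\frac b4\,q^{\epsilon-1},\qquad\sum_{l<h}\lambda_l\le2b(1+\ln q).$$
Applying the second inequality to the last cheap $h$ shows that at most $1+8(1+\ln q)q^{1-\epsilon}$ positions are cheap. The position of the subgroup containing $k$ is uniform. By (4.5), it is cheap with probability at most $1/(4J)$.

Thus, with probability at least $1/2$, the index $k$ is good and no stage is cheap. For such a $k$, (4.5) and (4.4) show that the total loss is at least
$$(1-2\epsilon)(1-4\epsilon)\sum_j\epsilon s_jb_j\ge(1-7\epsilon)C-s_0-1.\qquad\Box$$

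## 5. Weights known up to symmetry

For $\mu\in\Delta_n$, let $P(\mu)$ be the convex hull of the permutations of $\mu$. The next theorem identifies $\|\mu-u\|_u^2$ as the difficulty of a target when the variables are treated alike. By Section 3.3, entropy alone does not determine this difficulty.

THEOREM 5.1. *For every $\mu\in\Delta_n$, $\mathrm{opt}(P(\mu),0)\ge\|\mu-u\|_u^2/256$. Hence every convex $K\subseteq\Delta_n$ closed under permutations has*
$$\mathrm{opt}(K,N)=\Theta\Big(\max_{\mu\in K}\|\mu-u\|_u^2+N\Big),$$
*and the algorithm of Section 3.2 with $w=v=u$ attains this for all such $K$ and all $N$.*

PROOF. Let $T=\lfloor\log_2n\rfloor$, and label $2^T$ of the variables by the strings in $\{-1,1\}^T$. Let $x_{t,i}$ be the $t$th bit of the label of $i$, or 0 if $i$ has no label. Put $g=\sum_tx_t/\sqrt T$. For any vector $y$, let $\Sigma_k(y)$ be the sum of its $k$ largest components. We first show that
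$$\Sigma_k(g)\ge\frac k8\sqrt{\ln(3n/k)}\qquad(1\le k\le n/2).\tag{5.1}$$

For $1\le\ell\le T$, split the bits into $\ell$ blocks, each of size at least $T/(2\ell)$. In each block keep the half of the patterns with the largest sums. This selects $2^{T-\ell}$ labels. By Khintchine's inequality, the mean of $g$ over them is at least $\sqrt\ell/2$.

If $k\le2^{T-1}$, take $\ell=\lfloor\log_2(2^T/k)\rfloor$. Then $\Sigma_k(g)\ge k\sqrt\ell/2$ and $\ln(3n/k)\le4\ell$. If $2^{T-1}<k\le n/2$, the $k$ largest components of $g$ are nonnegative. Then $\Sigma_k(g)\ge2^{T-2}\ge k/4$ and $\ln(3n/k)\le4$. This proves (5.1).

Now let $\frac1n\sum_ie^{y_i^2}\le3$, and let $y'$ be $y$ minus its mean. By Jensen's inequality, the mean of $|y_i|$ over any $k$ indices is at most $\sqrt{\ln(3n/k)}$. So, for $k\le n/2$,
$$\Sigma_k(y')\le2k\sqrt{\ln(3n/k)}\le16\,\Sigma_k(g).$$
Both $y'$ and $g$ sum to zero, and $-g$ is a permutation of $g$. Applying the same bound to $-y$ and $n-k$ therefore gives $\Sigma_k(y')\le16\,\Sigma_k(g)$ for all $k$. By the majorization theorem (see Marshall & Olkin 1979), $y'$ is a convex combination of permutations of $16g$. Since $(\mu-u)\cdot y=\mu\cdot y'$, some permutation $\nu$ of $\mu$ has $\nu\cdot g\ge\|\mu-u\|_u/16$.

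Average $\nu$ over the permutations of the $T$ bit positions. This preserves $\nu\cdot g$ and makes every $\nu\cdot x_t$ equal to $\gamma=\nu\cdot g/\sqrt T$. Flipping a bit in all the labels permutes the variables, so every sequence of responses $\pm\gamma$ to $x_1,\dots,x_T$ is realized in $P(\mu)$. The adversary can thus force a loss of $T\gamma^2=(\nu\cdot g)^2$.

The remaining statements follow from (2.1) and Section 3.2. □

We now compare knowing a weight vector up to order with knowing it up to a shift. Call $D:\Delta_n\times\Delta_n\to[0,\infty]$ a *divergence* if it is convex in each argument and unchanged when the same permutation is applied to both. This includes relative entropy, all $f$-divergences, and the distances given by symmetric norms. The *$D$-radius* of $K$ is $\inf_v\sup_{\mu\in K}D(\mu,v)$.

THEOREM 5.2. *For infinitely many $n$, there are convex sets $K_1\subseteq K_2\subseteq\Delta_n$ that have the same $D$-radius for every divergence $D$, while*
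$$\mathrm{opt}(K_1,0)=O(\ln\ln n),\qquad\mathrm{opt}(K_2,0)=\Omega((\ln\ln n)^2).$$
*Moreover, $r(K_1)=\Omega(\ln\ln n)$, so the factor $\ln\ln n$ in Theorem 4.2 is necessary.*

PROOF. Let $M_j=2^{4^j}$ and $n=M_J$, where $J\ge3$. Then $J=\Theta(\ln\ln n)$. Index the variables by the field with $n$ elements. For $1\le j\le J$, the number $M_j-1$ divides $n-1$. Let $T_j$ be the multiplicative subgroup of index $M_j-1$, and let $u_j$ be uniform on $T_j$. Set
$$\mu=2^{-J}u+\sum_{j=1}^J2^{-j}u_j.$$
A superscript $k$ will denote an additive shift by the field element $k$. Let $K_1$ be the convex hull of the $n$ shifts $\mu^k$, and let $K_2=P(\mu)$.

For any $v$, invariance and convexity give
$$\max_kD(\mu^k,v)\ge\frac1n\sum_kD(\mu,v^{-k})\ge D(\mu,u).$$
Also $D(\cdot,u)\le D(\mu,u)$ on $K_2$. So both sets have $D$-radius $D(\mu,u)$.

Next, let $y_i=2^{j-1}$ for the largest $j$ with $i\in T_j$, and let $y_i=0$ if there is no such $j$. Then
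$$\frac1n\sum_ie^{y_i^2}\le1+\sum_j\frac{\sqrt{M_j}}{M_j-1}\le2.$$
Hence $u\cdot y\le1$, whereas $\mu\cdot y\ge J/2$. Thus $\|\mu-u\|_u\ge J/2-1$, and Theorem 5.1 gives the bound for $K_2$.

For any $v$, averaging over $k$ shows that some shift $y^k$ has $\sum_iv_i\exp((y^k_i)^2)\le2$. For that $k$, we have $\|\mu^k-u\|_v\ge J/2-1$. Since $u\in K_1$, it follows that $r(K_1)\ge J/4-1/2$.

It remains to give an algorithm for $K_1$. For an instance $x$, put
$$\xi_{j,k}=(u_j^k-u)\cdot x,\qquad\xi_k=\sum_j2^{-j}\xi_{j,k}.$$
The target $\sum_kz_k\mu^k$ has value $u\cdot x+z\cdot\xi$. So it suffices to learn $z\in\Delta_n$ from the instances $\xi=(\xi_k)$.

Let $\chi$ be a nontrivial additive character, and let $S(a)=\sum_{t\in T_j}\chi(at)$. This sum is constant on cosets of $T_j$, and $\sum_a|S(a)|^2=n|T_j|$. Hence $|S(a)|\le\sqrt n$ for $a\ne0$. Convolution with $u_j-u$ therefore has $\ell_2$ operator norm at most $\sqrt n/|T_j|$. Consequently,
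$$|\xi_{j,k}|\le2,\qquad\Big(\sum_k\xi_{j,k}^2\Big)^{1/2}\le\frac n{|T_j|}\le M_j.$$

We deduce that every positive $z\in\Delta_n$ satisfies
$$\sum_k\xi_k^2\,z_k\ln(e/z_k)\le100.\tag{5.2}$$
Put $k$ in class 0 if $z_k>M_1^{-3}$, and in class $\ell\ge1$ if $M_{\ell+1}^{-3}<z_k\le M_\ell^{-3}$. In class $\ell$ we have $\ln(e/z_k)\le10\cdot4^\ell$. Splitting the sum defining $\xi_k$ at $j=\ell$ gives $\xi_k^2\le2\zeta_k^2+8\cdot4^{-\ell}$, where $\|\zeta\|_2\le M_\ell$, and $\zeta=0$ if $\ell=0$. So class $\ell$ contributes at most 80 times its total weight under $z$, plus $20\cdot4^\ell/M_\ell$ if $\ell\ge1$. Summing over $\ell$ proves (5.2).

Finally, let
$$\Phi(z)=-100\sum_k\int_0^{z_k}\ln\ln(e/s)\,ds.$$
Its Hessian is diagonal, with entries $100/(z_k\ln(e/z_k))$. By (5.2) and the Cauchy–Schwarz inequality, $\Phi(z)-(z\cdot\xi)^2/2$ is convex on $\Delta_n$. We have $\Phi\le0$. Its minimum is attained at $u$, and is at least $-100\ln(2+\ln n)$ by Jensen's inequality. Lemma 2.4, with $\eta\to1$, gives $\mathrm{opt}(K_1,0)\le200\ln(2+\ln n)$. □

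## 6. Conclusion

When instances range over a cube, any knowledge about the coefficients can be reduced to $O(n)$ numbers at little cost in the worst case. For the entropic loss, the right summary is the output distribution that achieves capacity. For the quadratic loss, it is a center and a vector of scales, and the cost is at most a factor of order $\ln\ln n$.

Several questions remain. Theorem 4.4 concerns noise-free data, and we do not know whether its additive term must grow with $n$. Theorem 5.2 shows that no divergence radius determines the optimal quadratic loss to within a constant, but some other efficiently computable quantity might. Finally, passing to the convex hull and allowing noise cost at most a factor $O(\ln\ln n)$ together. It would be interesting to know whether a constant suffices.
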